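# A Short Proof of the Universal Distribution Theorem, and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network with random weights defines a distribution over input–output pairs. The Universal Distribution Theorem of Alet et al. (2024) says that, for sigmoidal networks, these distributions approximate in total variation any target satisfying two continuity hypotheses. We give a short, elementary proof with two hidden layers. We also show that the statement needs care. Read literally, its second hypothesis forces the output to be zero. Under the weaker reading used in the original proof, the theorem holds for saturating sigmoids, even without that hypothesis, but **it is false for the logistic sigmoid**. Our proof covers every sigmoidal activation once the conditional laws have densities, and then needs neither continuity hypothesis.

## 1 Introduction

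Noise is usually modeled by perturbing the output of a fixed predictor. **Functional Generative Models (FGMs)**, introduced by Alet et al. (2024), instead draw a fresh predictor for each observation. The Universal Distribution Theorem is their main result on how expressive this is.

The original proof spends three hidden layers on indicators of half-lines, intervals and boxes. It then tracks two errors, which must be small uniformly over all inputs and all output events. Both parts can be simplified. If we *number* the boxes, one layer computes the number and a second thresholds it. If we *average* the conditional laws over each box, no uniform estimate is needed.

This paper makes three contributions:

1. We give a self-contained proof of the theorem, with one layer fewer and no appeal to a universal approximation theorem.
2. We show that its non-degenerate reading fails for logistic networks of every width and depth.
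3. We prove a corrected statement for all sigmoidal activations by the same argument. For scalar outputs and inputs with a density, we determine exactly when the original conclusion holds for logistic networks.

## 2 Background and related work

### 2.1 Networks and hypotheses

Let $\mathcal X=[0,1]^t$ and $\mathcal Y=[0,1]^m$. The target is a Borel probability measure $q$ on $\mathcal X\times\mathcal Y$, with input marginal $\mu$ and conditional laws $q_x=q(Y\in\cdot\mid X=x)$. We write $D_{\rm TV}[p,q]=\sup_B|p(B)-q(B)|$, where $B$ ranges over all Borel sets. A random vector inside $D_{\rm TV}$ stands for its law.

**Activations.** A Borel function $\sigma:\mathbb R\to\mathbb R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Other pairs of distinct limits, as for $\tanh$, can be absorbed into the next layer. We say that $\sigma$ *saturates* if it equals these limits outside a bounded interval. The step function and the hard sigmoid $\min(1,\max(0,z))$ saturate. The logistic function $1/(1+e^{-z})$ does not.

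**Functional generative models.** As in the original proof, an $l$-layer network $f_\theta$ has $l-1$ hidden layers and an affine output layer. For networks with $k$ neurons per hidden layer, $\mathrm{FGM}_{k,l}$ is the set of laws of $(X,f_\theta(X))$, where $X\in\mathcal X$ and $\theta$ are independent and $f_\theta(X)\in\mathcal Y$ almost surely.

**The original statement.** Alet et al. assume that, for every Borel set $b\subseteq\mathcal Y$:

- **(H1)** $x\mapsto q_x(b)$ is continuous;
- **(H2)** $\alpha\mapsto q((1+\alpha)Y\in b\mid X=x)$ is continuous for every $x$.

They conclude that, for every $l\ge4$ and $\epsilon>0$, there are $k$ and $p\in\mathrm{FGM}_{k,l}$ with $D_{\rm TV}[p,q]<\epsilon$. The range of $\alpha$ is not specified. We call (H2) *global* if continuity is required on all of $\mathbb R$, and *local* if it is required only at $\alpha=0$. Their proof uses the local version.

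### 2.2 Related work

The closest work is Alet et al. (2024, App. A), the only earlier proof of the theorem that we know. From it we keep the grid, the use of one random output vector per cell, and the passage from thresholds to steep sigmoids.

Other universality results concern random biases in early layers (Sharma et al., 2023; Linhard & Filippone, 2026), measure-valued networks (Kratsios, 2021), or binary stochastic units (Merkh & Montúfar, 2019). Those for continuous outputs control a generator or a weak distance between laws. In contrast, total variation detects whether an output lies exactly on a null set, which is the source of our counterexample.

Our tools are familiar. Encoding a grid cell by one integer appears in Shen et al. (2021), and telescoping sums of sigmoids are classical in one dimension (Chen et al., 1992). Cell averaging is the standard histogram argument (Devroye & Györfi, 1985), and domination by a countable mixture goes back to Halmos & Savage (1949). For stability of densities under small independent perturbations, see Parthasarathy & Steerneman (1985). We prove the forms we need.

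## 3 Universal distributions: numbering the cells

### 3.1 Description

Let $I(x)\in\{0,\dots,M\}$ be the number of the grid cell containing $x$, and let $W_a$ be a sample of the output given that the input lies in cell $a$. Our random function is

$$
W_{I(x)}=W_0+\sum_{a=1}^{M}\mathbf 1\{I(x)\ge a\}\,(W_a-W_{a-1}).
$$

Since $I$ is a linear combination of coordinate thresholds, this is already a threshold network with two hidden layers. With monotone sigmoids in place of thresholds it becomes a convex combination of the $W_a$, so its output stays in $\mathcal Y$. This gives the following result, proved in Appendix A.

**Theorem 1 (Universal Distribution Theorem).** *Let $l\ge3$ and let $\sigma$ be sigmoidal. Assume any one of the following:*

- *(a) $\sigma$ saturates and (H1) holds;*
- *(b) $q_x$ has a Lebesgue density for $\mu$-almost every $x$;*
- *(c) global (H2) holds.*

*Then, for every $\epsilon>0$, there are $k\ge1$ and $p\in\mathrm{FGM}_{k,l}$ with $D_{\rm TV}[p,q]<\epsilon$.*

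### 3.2 Properties of the statement

**Recovering the original theorem.** Case (c) contains the original statement read literally, for every sigmoidal activation. That reading is degenerate, because it forces $Y=0$. Case (a) contains the original statement under the local reading, for every saturating activation.

**Failing for logistic networks.** With the local reading and the logistic activation, no proof is possible.

**Proposition 2.** *Let $\sigma$ be logistic, let $\mu$ and $U$ be the uniform laws on $\mathcal X$ and $\mathcal Y$, and let*
$$q_x=x_1\delta_0+(1-x_1)U.$$
*Then (H1) holds, and the map in (H2) is continuous at every $\alpha\ne-1$. Nevertheless, $D_{\rm TV}[p,q]\ge1/16$ for all $k,l$ and all $p\in\mathrm{FGM}_{k,l}$.*

The original argument breaks where it replaces the sigmoidal network's output on cell $\varphi$ by $(1+\epsilon_2)w_\varphi$. This drops the contributions of the other cells. They are small, but a small shift moves an atom by the maximal amount in total variation.

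**Repairing the hypothesis.** Local (H2) controls dilations about the origin only. Requiring it about every center repairs the theorem for all sigmoidal activations and makes (H1) unnecessary. For scalar outputs, an atom at the origin is the only obstruction.

**Proposition 3.**

1. *Suppose that $\alpha\mapsto q(Y+\alpha(Y-w)\in b\mid X=x)$ is continuous at $0$ for all $w\in\mathcal Y$, all $x$ and all Borel $b\subseteq\mathcal Y$. Then case (b) of Theorem 1 applies.*
2. *Let $m=1$ and assume local (H2). If $q_x(\{0\})$ is $\mu$-almost everywhere constant, the conclusion of Theorem 1 holds for every sigmoidal $\sigma$. If $\sigma$ is logistic and $\mu$ has a Lebesgue density, this condition is also necessary.*

Both propositions are proved in Appendix B. The proof of Theorem 1 uses neither.

## 4 Conclusion

Universality of FGMs follows from cell averaging and one telescoping sum. The two original hypotheses are never needed together: saturating networks need only (H1), and arbitrary sigmoidal networks need only conditional densities.

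The main limitation is that, under the local reading, we require an extra assumption for non-saturating activations. Proposition 2 shows that some such assumption is unavoidable. Beyond Proposition 3, we do not classify the singular targets that these networks can approximate.

## A Proof of the Universal Distribution Theorem

In case (c), take $b=\{0\}$. The map in (H2) equals $q_x(\{0\})$ for $\alpha\neq-1$ and equals $1$ at $\alpha=-1$. Hence $q_x=\delta_0$, and the zero network gives $p=q$.

We treat cases (a) and (b) together, first for nondecreasing $\sigma$. The closing remark removes this restriction.

**Step 1: average over cells.** There is a probability measure $\nu$ on $\mathcal Y$ with $q_x\ll\nu$ for $\mu$-almost every $x$. In case (b), take Lebesgue measure. In case (a), take $\nu=\sum_{j\ge1}2^{-j}q_{z_j}$ with $(z_j)$ dense in $\mathcal X$: if $\nu(b)=0$, the continuous function $x\mapsto q_x(b)$ vanishes on a dense set, hence everywhere. So $q$ has a density $g$ with respect to $\mu\otimes\nu$.

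For an integer $r\ge2$, set $M=r^t-1$ and

$$
I(x)=\sum_{i=1}^t r^{i-1}\sum_{j=1}^{r-1}\mathbf 1\{x_i\ge j/r\}\ \in\{0,\dots,M\}.
$$

The level sets of $I$ are the grid cells of side $1/r$. Draw independently $X\sim\mu$ and $W_a\sim q(Y\in\cdot\mid I(X)=a)$ for $0\le a\le M$, taking $W_a\sim\nu$ if cell $a$ is $\mu$-null. Each $W_a$ has a density with respect to $\nu$. The pair $(X,W_{I(X)})$ has density $A_rg$, where $A_rg(x,y)$ is the $\mu$-average of $g(\cdot,y)$ over the cell of $x$.

As $r\to\infty$, we have $A_rg\to g$ in $L^1(\mu\otimes\nu)$. This holds for continuous functions by uniform continuity, and it extends to $L^1$ because they are dense and each $A_r$ is a contraction. Fix $r$ such that

$$
D_{\rm TV}\big[(X,W_{I(X)}),\,q\big]<\epsilon/2. \tag{1}
$$

**Step 2: write the network.** Let $s_n(z)=\sigma(n^2z+n)$, so that $s_n(z)\to\mathbf 1\{z\ge0\}$ for every $z$. The first two hidden layers compute

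$$
I_n(x)=\sum_{i=1}^t r^{i-1}\sum_{j=1}^{r-1}s_n(x_i-j/r),\qquad
u_a(x)=s_n\big(I_n(x)-a+\tfrac12\big)\quad(1\le a\le M).
$$

Each of the remaining $l-3$ hidden layers replaces $u_a$ by $s_n(u_a-\frac12)$. With $u_0=1$, $u_{M+1}=0$ and $h_a=u_a-u_{a+1}$, the output is

$$
f_n(x)=\sum_{a=0}^M h_a(x)\,W_a .
$$

After padding with unused neurons, this is an $l$-layer network of width $k=\max(tr,M)$ whose weights are independent of $X$. Since $\sigma$ is nondecreasing, $u_0\ge u_1\ge\dots\ge u_{M+1}$. Thus $f_n(x)$ is a convex combination of points of $\mathcal Y$, and the law $p_n$ of $(X,f_n(X))$ belongs to $\mathrm{FGM}_{k,l}$.

For each $x$ we have $I_n(x)\to I(x)$. Hence $u_a(x)\to\mathbf 1\{a\le I(x)\}$ in every layer after the first, and

$$
e_n(x):=\sum_{a=0}^M\big|h_a(x)-\mathbf 1\{a=I(x)\}\big|\longrightarrow0 .
$$

If $\sigma$ saturates, then for each $x$ we have $e_n(x)=0$ for all large $n$.

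**Step 3: pass to the limit.** Fix $x$ and let $a=I(x)$. Then $f_n(x)=h_a(x)W_a+R$, where $R$ is independent of $W_a$. Conditioning on $R$ gives

$$
d_n(x):=D_{\rm TV}[f_n(x),W_a]\ \le\sup_{|\lambda-1|+\|c\|_\infty\le e_n(x)}D_{\rm TV}[\lambda W_a+c,\,W_a].
$$

In case (a), the right side is eventually zero. In case (b), it tends to zero, because the density $\rho$ of $W_a$ satisfies $\lambda^{-m}\rho((\cdot-c)/\lambda)\to\rho$ in $L^1(\mathbb R^m)$ as $(\lambda,c)\to(1,0)$. This is clear for continuous compactly supported functions, and it extends to $L^1$ because these changes of variable are isometries.

The function $d_n$ is measurable, since its defining supremum can be taken over a countable generating algebra. By dominated convergence,

$$
D_{\rm TV}\big[p_n,\,(X,W_{I(X)})\big]\le\int d_n\,d\mu\longrightarrow0 .
$$

Together with (1), this gives $D_{\rm TV}[p_n,q]<\epsilon$ for large $n$. ∎

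**Remark (non-monotone activations).** Monotonicity served only to keep the output in $\mathcal Y$. Without it, we still have $\|f_n(x)-W_{I(x)}\|_\infty\le e_n(x)$. In case (a), put $\eta=0$. In case (b), condition each $W_a$ to lie in $[\eta,1-\eta]^m$, with $\eta>0$ small enough that (1) still holds. Now condition $X$ on $\{e_n\le\eta\}$. This set does not depend on the $W_a$, the output lies in $\mathcal Y$ on it, and its $\mu$-measure tends to $1$. The resulting laws belong to $\mathrm{FGM}_{k,l}$, and their distance from $p_n$ tends to zero.

## B Proofs of the counterexample and the repair

We use one published fact: the zero set of a real-analytic function on $\mathbb R^t$ is either all of $\mathbb R^t$ or Lebesgue-null (Mityagin, 2020).

**Lemma 4.** *Let $\sigma$ be logistic, let $\mu$ have a Lebesgue density, and let $L\subseteq\mathbb R^m$ be a linear subspace. For every $p\in\mathrm{FGM}_{k,l}$ there is $c\in[0,1]$ such that, for all Borel $A\subseteq\mathcal X$,*

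$$
|q(X\in A,\,Y\in L)-c\,\mu(A)|\le2D_{\rm TV}[p,q].
$$

**Proof.** Let $p'$ be the law on $\mathcal X\times\mathbb R^m$ obtained from the same random weights as $p$, but with input law $\mu$. The distance between $p'$ and $p$ is at most that between their input marginals, hence at most $D_{\rm TV}[p,q]$. So $D_{\rm TV}[p',q]\le2D_{\rm TV}[p,q]$.

For each $\theta$, the function $x\mapsto\operatorname{dist}(f_\theta(x),L)^2$ is real-analytic. Therefore $f_\theta(x)\in L$ holds either for all $x$ or only on a $\mu$-null set. Let $c$ be the probability of the first alternative. By independence and Fubini's theorem, $p'(A\times L)=c\,\mu(A)$. ∎

### B.1 Proof of Proposition 2

The function $q_x(b)$ is affine in $x$, so (H1) holds. For $\alpha>-1$, the map in (H2) equals

$$
x_1\mathbf 1\{0\in b\}+(1-x_1)(1+\alpha)^{-m}\operatorname{Leb}\big(b\cap[0,1+\alpha]^m\big),
$$

which is continuous. For $\alpha<-1$ it is the constant $x_1\mathbf 1\{0\in b\}$.

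Apply Lemma 4 with $L=\{0\}$ to $A=\{x_1\le\frac12\}$ and to its complement. Both $|\frac18-\frac c2|$ and $|\frac38-\frac c2|$ are at most $2D_{\rm TV}[p,q]$. Adding them gives $\frac14\le4D_{\rm TV}[p,q]$. ∎

For $m\ge2$, excluding atoms does not rescue the original statement. Replace $\delta_0$ by the uniform law on the diagonal of $\mathcal Y$ and take $L=\mathbb R(1,\dots,1)$. The hypotheses are checked in the same way, and the same bound follows.

### B.2 Proof of Proposition 3

**Part 1.** Fix $x$ and a Lebesgue-null Borel set $N\subseteq\mathcal Y$. For each $y$ and each $\alpha\ne0$, the set of $w$ with $y+\alpha(y-w)\in N$ is null. By Fubini's theorem, some $w\in\mathcal Y$ satisfies $q(Y+\frac1n(Y-w)\in N\mid X=x)=0$ for all $n\ge1$. Continuity at $\alpha=0$ gives $q_x(N)=0$. Hence $q_x$ has a density.

**Part 2.** Fix $x$ and a Lebesgue-null Borel set $N\subseteq(0,1]$. For each $y\in[0,1]$, the set of $\alpha$ with $(1+\alpha)y\in N$ is null. So $q((1+\alpha)Y\in N\mid X=x)=0$ for almost every $\alpha$, and local (H2) gives $q_x(N)=0$. Thus $q_x$ has a density on $(0,1]$.

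Suppose that $q_x(\{0\})=c$ almost everywhere. If $c=1$, use the zero network. Otherwise $q=c\,(\mu\otimes\delta_0)+(1-c)q'$, where $q'$ has input marginal $\mu$ and satisfies (b). Take an FGM within $\epsilon$ of $q'$ and, independently with probability $c$, replace its network by the zero network. Its input marginal is within $\epsilon$ of $\mu$, so the resulting FGM is within $\epsilon$ of $q$.

Conversely, suppose that $\mu$ has a density and that logistic FGMs approximate $q$ arbitrarily well. Apply Lemma 4 with $L=\{0\}$ along an approximating sequence, and pass to a subsequence on which the constants converge to some $c$. Then $\int_Aq_x(\{0\})\,\mu(dx)=c\,\mu(A)$ for every Borel $A$, so $q_x(\{0\})=c$ almost everywhere. ∎
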